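\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\title{\LARGE\bf The Optimal Convergence Exponent of Differentially Private Nash Equilibrium Seeking on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when, and how fast, players on a strongly connected directed graph can reach the exact Nash equilibrium of a strongly monotone game if every message carries Laplace noise and iteration $k$ has privacy budget $\epsilon_k$. Almost sure convergence in all such games is possible if and only if $\sum_k\epsilon_k^2=\infty$. For smooth games and vanishing budgets, the optimal error is $\exp(-(\chi/8+o(1))\sum_{t\le k}\epsilon_t^2)$. The constant $\chi$ is explicit in the decision dimensions, the signal amplitude and the cuts of the graph, and does not depend on the conditioning of the game. Under the noise schedule of Wang and Ba\c{s}ar, this replaces a polynomial rate by a stretched-exponential one. For games that agree near the equilibrium, the same algorithm has a finite $(\epsilon,\delta)$ budget over the infinite horizon.
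\end{abstract}

\section{Introduction}
In distributed Nash equilibrium (NE) seeking, each player minimizes a cost that depends on all decisions but hears only from its neighbors. The messages that make up for the missing information also disclose the players' costs. Differential privacy (DP) limits this disclosure by randomizing the messages, which slows convergence or prevents it altogether.

The algorithms in \cite{ye,chen} keep the cumulative privacy budget finite and approach a neighborhood of the NE. Wang and Ba\c{s}ar \cite[Theorem 1]{wb} showed that a gradually weakened interaction gives almost sure convergence to the exact NE on unbalanced directed graphs, even under growing noise. Related designs treat aggregative games \cite{wn}, time-varying digraphs \cite{cm}, and event-triggered quantized messages \cite{mm}. The rates reported in \cite{wb,cm,mm} are polynomial under the usual stepsizes. Recently, Lin et al.\ \cite{lin} obtained exact linear convergence using truncated discrete noise, with $(\epsilon,\delta)$-DP at each iteration. Obstructions to combining exactness with a finite cumulative budget appear in \cite{noz,liu}. To our knowledge, the best rate allowed by a given sequence of budgets has not been determined.

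In this paper, we find this rate, including the constant in the exponent. Let iteration $k$ have sensitivity $\Delta_k$, noise parameter $\nu_k$, and budget $\epsilon_k=\Delta_k/\nu_k$, and let signals have amplitude at most $\rho\Delta_k/2$. Put
\begin{equation}\label{eq:chi}
E_k=\frac18\sum_{t=1}^k\epsilon_t^2,\qquad
\chi=\min\Big\{\frac1{d_{\max}},\frac{\rho^2}{\sigma}\Big\},\qquad
\sigma=\max_{\emptyset\ne A\subsetneq[m]}\frac{d(A)}{|\partial A|}.
\end{equation}
Here $d_{\max}$ is the largest dimension of one player's decision, $d(A)$ is the total dimension of the decisions of a set $A$ of players, and $\partial A$ consists of the members of $A$ that have an out-neighbor outside $A$. Our results are as follows.
\begin{enumerate}
\item Whenever $E_k\to\infty$, one algorithm converges almost surely in every game covered by \cite[Theorem 1]{wb}. For $\epsilon_k\to0$, its error is at most $\exp(-E_k^{1-o(1)})$ in all these games and at most $\exp(-(\chi-o(1))E_k)$ in smooth ones. For a constant pure budget per iteration, it converges linearly in smooth games (Theorem~\ref{th:conv}).
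\item No algorithm converges in all these games if $E_k$ is bounded, and none improves on $\chi$. The threshold and the bound $1/d_{\max}$ also apply to mechanisms other than Laplace noise (Theorem~\ref{th:lower}).
\item The budgets $\epsilon_k$ protect an arbitrary change of one cost, with no bound on gradients. Changes away from the NE have a finite $(\epsilon,\delta)$ budget over the infinite horizon (Theorem~\ref{th:priv}).
\end{enumerate}
We do not claim the finite cumulative \emph{pure} budget stated in \cite[Theorem 2]{wb}. Proposition~\ref{pr:pure} and Remark~\ref{re:sens} explain why it is unattainable.

Several ingredients are classical: random coding \cite{shannon}, linear network coding \cite{lyc,jaggi}, finite-difference Newton steps \cite{ds}, and the exchange of finitely many bits per optimization step \cite{tl}. Simulating protocols over noisy networks, with a loss in rate, goes back to \cite{rs}. Our lower bound combines the cut-set method \cite{asd,xr}, the $\epsilon^2/8$ bound for log-likelihood ratios of bounded range \cite{cr}, and an almost-every-parameter argument in the manner of \cite{ris}. A related decay exponent for state estimation over Gaussian networks at high signal-to-noise ratio is studied in \cite{snr}. The new task here is to solve a nonlinear, interactive problem with no loss in the exponent. We must also do so without correcting misreceived private data, since persistent correction would eventually reveal those data exactly.

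{\bf Notations:} We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the matrix norm it induces, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\mathbf e_c$ is the $c$th coordinate vector. We abbreviate almost surely as a.s.\ and Lebesgue-almost every as a.e.

\section{Problem Formulation and Preliminaries}
\subsection{On Networked Nash Games}
There are $m\ge2$ players. Player $i$ chooses $x_i\in\R^{d_i}$ and is the only one to know its cost $f_i(x)$, where $x=(x_1,\dots,x_m)\in\R^D$. Let $F_i=\nabla_{x_i}f_i$ and $\phi=(F_1,\dots,F_m)$. Our assumptions on the game and the graph are those of \cite{wb}.

\begin{assumption}\label{as:game}
Each $f_i$ is convex and differentiable in $x_i$. For some $\mu,L>0$ and all $x,x'\in\R^D$,
\[
\langle\phi(x)-\phi(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|\phi(x)-\phi(x')\|\le L\|x-x'\|.
\]
\end{assumption}

\begin{assumption}\label{as:graph}
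The communication digraph is strongly connected.
\end{assumption}

The game then has a unique NE $x^*$, which is the zero of $\phi$, and $\mu\|x-x^*\|\le\|\phi(x)\|\le L\|x-x^*\|$. We call the game \emph{regular} if, for some matrix $J$ and some $\beta>0$,
\begin{equation}\label{eq:reg}
\phi(x)=J(x-x^*)+O(\|x-x^*\|^{1+\beta})\quad\text{as }x\to x^*.
\end{equation}
In that case $\|J^{-1}\|\le1/\mu$. Games with $C^3$ costs are regular, including the Nash--Cournot game in \cite{wb}.

By Assumption~\ref{as:graph}, every set $\partial A$ in \eqref{eq:chi} is nonempty. Taking $A$ to be a singleton shows that $\sigma\ge d_{\max}$. We need the following theorem on networks.

\begin{lemma}[\cite{lyc,jaggi}]\label{le:nc}
Consider a finite acyclic network with integer edge capacities, one source, and $m$ sinks. Suppose that every cut between the source and a sink has capacity at least $K$. Then, over any finite field with more than $m$ elements, a linear network code delivers the same $K$ source symbols to every sink.
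\end{lemma}

\subsection{On Differential Privacy}
At iteration $k\ge1$, player $j$ sends the same message
\begin{equation}\label{eq:msg}
y_j^k=v_j^k+\zeta_j^k
\end{equation}
to all its out-neighbors. The noise entries are independent, with density $e^{-|u|/\nu_k}/(2\nu_k)$. The signal $v_j^k$ is a measurable function of $f_j$ and of the messages that $j$ has previously sent or received. From its cost and the messages it has seen, player $j$ also forms an estimate $x_{(j)}^k\in\R^D$ of the NE, whose $j$th block is its decision. We set
\[
\err_k=\max_{j\in[m]}\|x_{(j)}^k-x^*\|.
\]
As in \cite{wb}, initial states are fixed and the adversary sees all messages. We denote the law of the messages in a game $\mathcal P$ by $\PP_{\mathcal P}$.

\begin{definition}
Two games are \emph{adjacent} if they differ only in one cost $f_i$. They are \emph{$r_0$-adjacent} if, in addition, both satisfy Assumption~\ref{as:game} and $F_i=F_i'$ on the ball of radius $r_0$ around the NE of one of them, which is then the NE of both.
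\end{definition}

The first notion is that of \cite{wb}. The second is our formulation of the requirement of similar behavior near the NE used in later work \cite[Definition 7]{survey}, \cite[Definition 3]{mm}.

\begin{definition}
An algorithm is $(\epsilon,\delta)$-DP for a collection of pairs of games if $\PP_{\mathcal P}(O)\le e^\epsilon\PP_{\mathcal P'}(O)+\delta$ for each pair, in either order, and each measurable set $O$ of message sequences. The guarantee is \emph{pure} if $\delta=0$.
\end{definition}

By the monotone class theorem, it suffices to check sets $O$ that involve finitely many iterations.

An algorithm has \emph{sensitivity} $\{\Delta_k\}$ if, for every $j$ and every value of the past messages, changing $f_j$ changes $v_j^k$ by at most $\Delta_k$ in $\|\cdot\|_1$. The conditional density $\pi_j^k$ of $y_j^k$ then satisfies
\begin{equation}\label{eq:ldp}
\pi_j^k(y\mid\text{past};f_j)\le e^{\epsilon_k}\,\pi_j^k(y\mid\text{past};f_j'),\qquad \epsilon_k=\Delta_k/\nu_k .
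\end{equation}
Sensitivity does not restrict the forwarding of public data, which a player could amplify until the noise is irrelevant. To account for the noise on every link, we also consider the amplitude bound
\begin{equation}\label{eq:amp}
\|v_j^k\|\le\rho\Delta_k/2,
\end{equation}
where $\rho\ge1$ is a constant. When no such bound is imposed, one may take $\rho^2=\sigma/d_{\max}$, so that $\chi=1/d_{\max}$.

The algorithm measures time by
\[
G_k=\frac12\sum_{t=1}^k\eta_t^2,\qquad \eta_t=\frac{1-e^{-\rho\epsilon_t/2}}{\rho}\le1 .
\]
Note that $G_k\to\infty$ if and only if $E_k\to\infty$. If moreover $\epsilon_k\to0$, then $G_k/E_k\to1$.

\begin{lemma}\label{le:code}
Let $I$ be a finite set of iterations, $0<\alpha\le\rho$, $0<\gamma<1$, and let $M\ge2$ be an integer with
\[
(1-\gamma)^3\,\frac{\alpha^2}{2}\sum_{k\in I}\eta_k^2\ge\ln M .
\]
There are $M$ codewords $c\in\{-1,1\}^I$ and a decoder that identifies each of them from the scalars $\alpha\Delta_kc_k/2+\zeta_k$, $k\in I$, with error probability at most $6M^{-\gamma^2}$.
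\end{lemma}
\begin{proof}
Let $s_k$ be the sign of the $k$th received scalar. By concavity in $\alpha$,
\[
\EE[s_kc_k]=1-e^{-\alpha\epsilon_k/2}\ge\alpha\eta_k=:\omega_k .
\]
Put $V=\sum_{k\in I}\omega_k^2$. Draw $2M$ independent uniform codewords, and decode to the first one whose score $\sum_k\omega_kc_ks_k$ exceeds $(1-\gamma)V$.

The transmitted codeword has mean score at least $V$, and every other has mean score $0$. By Hoeffding's inequality \cite{hoef}, the average error probability is at most
\[
e^{-\gamma^2V/2}+2Me^{-(1-\gamma)^2V/2}\le M^{-\gamma^2}+2M^{-\gamma}\le3M^{-\gamma^2}.
\]
Fix a codebook that meets this bound and retain its $M$ best codewords. If the decoder does not return a retained codeword, let it return a fixed one.
\end{proof}

\section{A Coded NE Seeking Algorithm}
Assume $\sum_k\epsilon_k^2=\infty$. Time is divided into epochs $q=1,2,\dots$. In each epoch the players evaluate $\phi$, in floating-point form, at a few common points. Signals lie in $\R^2$. Their first entry carries \emph{private words}, which describe the sender's gradient. Their second entry carries \emph{relay words}, which are computed from earlier messages only.

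Fix an integer $p$ with $2^p>m$ and a positive integer $b$ such that $b\sigma$ is an integer. A \emph{symbol} is an element of the field with $2^p$ elements. Epoch $q$ uses
\begin{equation}\label{eq:par}
\ell=2+\lceil\log_2q\rceil,\qquad B=b\ell^4,\qquad n=p\ell B-3\ell,\qquad T=\frac{pB\ln2}{\chi(1-1/\ell)^3}.
\end{equation}
We add a subscript $q$ when needed. Observe that $\ell^5\le n\le pb\ell^5$.

\emph{Slots.} A slot starts after the preceding slot and ends as soon as $G_k$ has grown by at least $T$. The growth is then at most $T+1/2$. A word of $aB$ symbols, with $0<a\le\sigma$ and $ab$ an integer, is sent in one slot by Lemma~\ref{le:code}, taking $\alpha=\sqrt{\chi a}$, $\gamma=1/\ell$ and $M=2^{paB}\ge2^{\ell^4}$. Thus
\begin{equation}\label{eq:word}
\PP(\text{the word is misdecoded}\mid\text{the past})\le6\cdot2^{-\ell^2}.
\end{equation}
A signal entry that carries no word is zero. The sender also decodes its own noisy message, so it knows what all its out-neighbors have decoded.

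\emph{Rounding.} Let $Q_q$ round each coordinate toward zero into the set
\[
\mathcal X_q=\{0\}\cup\{\pm(1+u2^{-n})2^{s}:\ u,s\in\mathbb Z,\ 0\le u<2^n,\ |s|\le q^3\}.
\]
Since $|\mathcal X_q|\le2^{n+3}q^3\le2^{p\ell B}$, each element can be written with $\ell B$ symbols. Unused strings are read as $0$.

\emph{Queries.} A query at $w\in\R^D$ occupies $\ell$ data slots followed by $mD$ closing slots.
\begin{itemize}
\item In the data slots, player $j$ sends $Q_q(F_j(w))$ as $\ell$ private words of $d_jB$ symbols each.
\item Player $j$ sends a relay word of $(\sigma-d_j)B$ symbols in each data slot, and one of $B$ symbols in each closing slot.
\end{itemize}
The relay words follow the fixed linear rules of Lemma~\ref{le:relay} below. With these rules each player reconstructs all private words \emph{as they were decoded} and reads them as a vector in $\mathcal X_q^D$. This vector is its \emph{answer} to the query.

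\noindent\rule{\textwidth}{0.5pt}
\noindent\textbf{Algorithm 1: Coded NE seeking under persistent DP noise}

\noindent\rule{\textwidth}{0.5pt}
Each player runs the following steps on its own copy of $z\in\R^D$, initially $0$. Throughout an epoch, its estimate $x_{(j)}^k$ is the value of $z$ at the start of that epoch. To \emph{try} $w$ means to query at $w$, obtain an answer $g'$, and replace $(z,g)$ by $(w,g')$ if $\|g'\|<\|g\|$.

\noindent{\bf for $q=1,2,\dots$ do}
\begin{enumerate}[label=\alph*)]
\item Query at $z$ and call the answer $g$.
\item Try $z-g/\ell$.
\item Put $h=\|g\|$. For $c=1,\dots,D$, query at $z+h\mathbf e_c$ and call the answer $g^{(c)}$. If $h>0$ and the matrix $\hat J$ with columns $(g^{(c)}-g)/h$ has an inverse of norm at most $\ell$, put $H=\hat J^{-1}$. Otherwise put $H=0$.
\item Repeat $\ell$ times: try $z-Hg$.
\item Set a flag to $1$ if any of the player's own relay words has been misdecoded since the start of the previous Step e) (since time zero if $q=1$), and to $0$ otherwise. In each of $m-1$ slots, send the flag as a relay word of $B$ symbols, and set it to $1$ upon receiving a nonzero word. If the flag ends at $1$, reset $z$ to $0$.
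\end{enumerate}
{\bf end}

\noindent\rule{\textwidth}{0.5pt}

\begin{remark}
The slots and codes depend only on the graph, the dimensions, $\rho$, and $\{\Delta_k,\nu_k\}$. Unlike in \cite{wb}, the graph must therefore be known at design time. No knowledge of $\mu$, $L$, or $\beta$ is needed.
\end{remark}

\section{A General Convergence Result}
We first show that the queries eventually act as a common floating-point oracle. We then analyze Steps a)--d) with such an oracle.

\begin{lemma}\label{le:relay}
Under Assumption~\ref{as:graph}, there are linear relay and reconstruction rules with the following properties.
\begin{enumerate}
\item Player $j$ applies them only to decoded words of itself and its in-neighbors from completed slots of the current query.
\item If no relay word of the query is misdecoded, every player recovers all the decoded private words.
\end{enumerate}
\end{lemma}
\begin{proof}
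Put $S=\ell+mD$. Build an acyclic network with a source, vertices $(j,t)$ for $0\le t\le S$, vertices $P_{jt}$ for $1\le t\le\ell$, and vertices $R_{jt}$ for $1\le t\le S$. Its edges are:
\begin{itemize}
\item source $\to P_{jt}$, with capacity $d_jB$;
\item $(j,t-1)\to R_{jt}$, with capacity equal to the length of $j$'s relay word in slot $t$;
\item $(j,t-1)\to(j,t)$, with large capacity;
\item $P_{jt}\to(i,t)$ and $R_{jt}\to(i,t)$, with large capacity, whenever $i$ is $j$ or an out-neighbor of $j$.
\end{itemize}
Large means $K=\ell DB$. The sinks are the vertices $(j,S)$.

Consider a cut between the source and a sink that contains no large edge. Let $A_t$ be the set of $j$ with $(j,t)$ on the source side. Then $A_0\subseteq\dots\subseteq A_S\ne[m]$. Call slot $t$ \emph{still} if $A_{t-1}=A_t$. At most $m-1$ slots are not still.

Take a still data slot and write $A=A_t$. For $j\notin A$, the vertex $P_{jt}$ lies on the sink side, which contributes $d_jB$ to the cut. For $j\in\partial A$, both $P_{jt}$ and $R_{jt}$ lie on the sink side, which contributes $\sigma B$. The slot therefore contributes at least
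\[
(D-d(A)+\sigma|\partial A|)B\ge DB,
\]
and this includes the case $A=\emptyset$.

If $A_\ell=\emptyset$, all data slots are still, so the cut has capacity at least $K$. Otherwise $\partial A_t\ne\emptyset$ for $t\ge\ell$, and each still closing slot contributes at least $B$. If $u$ data slots and $u'$ closing slots are not still, the capacity is at least $(\ell-u)DB+(mD-u')B$. This is at least $K$ because $u+u'\le m-1$.

Lemma~\ref{le:nc} now gives a code for $K$ symbols. The edges leaving the source carry exactly $K$ symbols and determine the source message, so their contents are in bijection with it. We may therefore prescribe these contents freely, and we take them to be the decoded private words. Any operation at $P_{jt}$ or $R_{jt}$ can be performed by the recipients, who hold the entire word.
\end{proof}

An epoch contains
\begin{equation}\label{eq:slots}
S_q=(\ell+D+2)(\ell+mD)+m-1=(1+o(1))\ell^2
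\end{equation}
slots. Let $\Omega(q_0)$ be the event that no word is misdecoded in any epoch $q\ge q_0$. By \eqref{eq:word}, in every game,
\begin{equation}\label{eq:tail}
1-\PP(\Omega(q_0))\le12m\sum_{q\ge q_0}S_q2^{-\ell_q^2}\longrightarrow0\qquad(q_0\to\infty).
\end{equation}

\begin{lemma}\label{le:sync}
On $\Omega(q_0)$, in every epoch $q>q_0$, all players hold the same $z$, each query at $w$ has answer $Q_q(\phi(w))$, and no reset occurs.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:relay}, players that agree on $z$ continue to agree through Steps a)--d) if no relay word is misdecoded. This holds even if private words are misdecoded. Hence, if no relay word is ever misdecoded, the players always agree and no flag is raised.

Otherwise, consider the last misdecoded relay word and the first Step e) that starts after it. This step belongs to an epoch $q\le q_0$. The sender of that word starts it with flag $1$, and the flag reaches everyone within $m-1$ slots. All players therefore reset to $0$. Afterwards they agree and all flags are $0$.

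In both cases the private words are also correct after epoch $q_0$, which gives the stated answers.
\end{proof}

\begin{proposition}\label{pr:oracle}
Let Assumption~\ref{as:game} hold and $\|x^*\|\le R$. Run Steps a)--d) from $z=0$. In epochs $q\le q_0$, allow arbitrary answers in $\mathcal X_q^D$ and arbitrary resets. In later epochs, let the answers be $Q_q(\phi(w))$, with no resets. Let $z_q$ be the value of $z$ at the start of epoch $q$, and put $r_q=\|\phi(z_q)\|$.
\begin{enumerate}
\item There are $q_1$ and $C$, depending only on $q_0,\mu,L,R,D,p,b$, such that for all $q\ge q_1$ and all points $w$ queried in epoch $q$,
\[
r_q\le Ce^{-\mu q/(2\ell_q)},\qquad \|w-x^*\|\le C\ell_qe^{-\mu q/(2\ell_q)}.
\]
\item If the game is regular, then $\ln(1/r_q)\ge(1-o(1))\sum_{s<q}\ell_sn_s\ln2$.
\end{enumerate}
\end{proposition}
\begin{proof}
In epoch $q$, put $\xi=2^{1-n}$, $\tau=2^{-q^2}$, and $N(x)=\max\{\|\phi(x)\|,\tau\}$. In Parts I and II, ``large $q$'' refers to a threshold above $q_0$ that depends only on the quantities listed in statement 1).

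Part I: The effect of rounding.

The answer $g_w=Q_q(\phi(w))$ always satisfies $\|g_w\|\le\|\phi(w)\|$. If $\|\phi(w)\|\le2^{q^3}$ and $q$ is large, it also satisfies
\begin{equation}\label{eq:round}
\|g_w-\phi(w)\|\le2^{-n}\|\phi(w)\|+\sqrt D\,2^{-q^3}\le\xi N(w).
\end{equation}
Suppose \eqref{eq:round} holds at $z$ and $w$, and let $z^+$ result from trying $w$. Then
\[
\|\phi(z^+)\|\le\min\{\|g_z\|,\|g_w\|\}+\xi N(z^+),
\]
and therefore
\begin{equation}\label{eq:try}
N(z^+)\le(1-\xi)^{-1}\min\{N(z),N(w)\}.
\end{equation}

We check that \eqref{eq:round} applies to every query of epoch $q$ when $q$ is large. Whatever the answers, a trial in epoch $s$ moves $z$ by at most $\ell_s\sqrt D\,2^{s^3+1}$. Hence
\begin{equation}\label{eq:apriori}
\|z_q\|\le q\ell(\ell+1)\sqrt D\,2^{(q-1)^3+1}.
\end{equation}
For large $q$ we thus have $2(1+L\ell)N(z_q)\le2^{q^3}$, and also $(1-\xi)^{-\ell-1}\le2$.

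Now use induction over the queries of the epoch. If \eqref{eq:round} has held so far, then \eqref{eq:try} gives $N(z)\le2N(z_q)$ for the current $z$. The next query point $w$ lies within $\ell\|g\|\le\ell N(z)$ of $z$. So $\|\phi(w)\|\le2(1+L\ell)N(z_q)\le2^{q^3}$, which completes the induction. The same argument gives
\begin{equation}\label{eq:near}
\|w-x^*\|\le2(\ell+1/\mu)N(z_q).
\end{equation}

Part II: The gradient trial.

Let $w_0=z_q-\phi(z_q)/\ell$. Assumption~\ref{as:game} gives $\langle\phi(w_0)-\phi(z_q),\phi(z_q)\rangle\le-\mu r_q^2/\ell$, and so
\[
\|\phi(w_0)\|^2\le(1-2\mu/\ell+L^2/\ell^2)r_q^2 .
\]
The point $w$ tried in Step b) is within $\xi N(z_q)/\ell$ of $w_0$. Thus $\|\phi(w)\|\le(1-3\mu/(4\ell))N(z_q)$ for large $q$. Apply \eqref{eq:try} to the $\ell+1$ trials of the epoch. Since $\ell^2\xi\to0$, for large $q$ we obtain
\begin{equation}\label{eq:grad}
r_{q+1}\le\max\{(1-\mu/(2\ell))r_q,\ 2\tau\}.
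\end{equation}

Put $\psi_q=\exp(-\sum_{s<q}\mu/(2\ell_s))$. The ratio $2^{1-q^2}/\psi_{q+1}$ is bounded in terms of $\mu$. Induction from \eqref{eq:grad}, started with \eqref{eq:apriori}, therefore gives $r_q\le C\psi_q$. Since $\psi_q\le e^{-\mu(q-1)/(2\ell_q)}$, statement 1) follows from this and \eqref{eq:near}, after enlarging $C$.

Part III: The Newton trials.

Let the game be regular. Constants may now depend on the game. By statement 1), all query points satisfy $\|w-x^*\|^\beta=o(\xi)$, because $\ln(1/\xi)=O(\ln^5q)$. For large $q$, \eqref{eq:reg} and \eqref{eq:round} therefore give
\begin{equation}\label{eq:lin}
\|g_w-J(w-x^*)\|\le2\xi N(w)
\end{equation}
at every query point, and in particular at every value taken by $z$.

Consider $z$ after Step b). If $\|\phi(z)\|<\tau$, then $r_{q+1}\le2\tau$ by \eqref{eq:try}. Otherwise $N(z)/2\le h\le N(z)$ and $N(z+h\mathbf e_c)\le(1+L)N(z)$. By \eqref{eq:lin}, each column of $\hat J-J$ has norm at most $4(2+L)\xi$. For large $q$ it follows that $\|\hat J^{-1}\|\le2/\mu\le\ell$. Hence $H=\hat J^{-1}$ and $\|I-JH\|=O(\xi)$.

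At any trial $w=z-Hg$ of Step d), we have
\[
J(w-x^*)=[J(z-x^*)-g]+(I-JH)g .
\]
The right side has norm $O(\xi)N(z)$, and $\|\phi(w)\|\le(L/\mu)\|J(w-x^*)\|$. By \eqref{eq:try}, there is thus a constant $C_1$ with $N(z^+)\le\max\{C_1\xi N(z),2\tau\}$. In both cases, for large $q$,
\[
r_{q+1}\le\max\{2(C_1\xi)^\ell r_q,\ 2\tau\}.
\]

Put $a_q=-\ln(2(C_1\xi)^\ell)=\ell_qn_q\ln2-O(\ell_q)$. We have shown that
\[
\ln(1/r_{q+1})\ge\min\{\ln(1/r_q)+a_q,\ (q^2-1)\ln2\}.
\]
Since $\sum_{s\le q}a_s=O(q\ell_q^6)=o(q^2)$, induction gives $\ln(1/r_q)\ge\sum_{s<q}a_s-O(1)$. This proves statement 2).
\end{proof}

\section{Convergence Analysis for Algorithm 1}
It remains to convert progress per epoch into progress per iteration.

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:game} and~\ref{as:graph} hold, and let $\sum_k\epsilon_k^2=\infty$. Then Algorithm~1 converges a.s.\ to the NE, at the following rates.
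\begin{enumerate}
\item There is $c>0$ such that, a.s., $\err_k\le\exp(-cG_k/\ln^7G_k)$ for all large $k$.
\item If the game is regular, then a.s.
\[
\liminf_{k\to\infty}\frac{\ln(1/\err_k)}{G_k}\ge\chi=\min\Big\{\frac1{d_{\max}},\frac{\rho^2}{\sigma}\Big\}.
\]
\end{enumerate}
If $\epsilon_k\to0$, both statements hold with $E_k$ in place of $G_k$. If $\epsilon_k$ is a positive constant, statement 2) gives linear convergence.
\end{theorem}
\begin{proof}
By \eqref{eq:tail}, a.s.\ $\Omega(q_0)$ occurs for some $q_0$. Lemma~\ref{le:sync} then allows us to apply Proposition~\ref{pr:oracle}, and $\err_k\le r_q/\mu$ whenever $k$ lies in an epoch $q>q_0$.

By \eqref{eq:par} and \eqref{eq:slots}, the growth of $G_k$ over epoch $q$ is
\[
S_q(T_q+O(1))=(1+o(1))\,\frac{\ell_qn_q\ln2}{\chi}.
\]
This is of order $\ell_q^6$, which is negligible against the total over all earlier epochs. Uniformly for $k$ in epoch $q$, we therefore have
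\begin{equation}\label{eq:clock}
\chi G_k=(1+o(1))\sum_{s<q}\ell_sn_s\ln2=\Theta(q\ell_q^6).
\end{equation}
In particular $q/\ell_q=\Theta(G_k/\ln^7G_k)$, so statement 1) follows from Proposition~\ref{pr:oracle}-1). Statement 2) follows from Proposition~\ref{pr:oracle}-2) and \eqref{eq:clock}. The last two assertions follow from the definition of $G_k$.
\end{proof}

\begin{remark}
Theorem 1 of \cite{wb} requires weakening factors with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2\nu_k^2<\infty$. By the Cauchy--Schwarz inequality, these imply $\sum_k\nu_k^{-2}=\infty$. Every Laplace schedule allowed there is thus allowed here, for instance with $\Delta_k\equiv1$.
\end{remark}

\begin{remark}
Noise that is not Laplace, as permitted in \cite{wb}, can be handled by replacing Lemma~\ref{le:code}. Suppose each noise entry has mean zero and variance at most $V_k$ given the past, with $\sum_k\Delta_k^2/V_k=\infty$. Divide time into blocks on which $\sum\Delta_k^2/V_k\ge400b/\chi$, and repeat one bit in each block. Since $\alpha^2\ge\chi/b$, Chebyshev's inequality shows that the sign of the received sum, weighted by $\Delta_k/V_k$, is wrong with conditional probability at most $1/100$. Let a slot consist of $\Theta(B)$ blocks, and encode words by a binary code of positive rate and relative distance $1/4$, which exists by the Gilbert--Varshamov bound. Azuma's inequality then bounds the word error by $e^{-c\ell^4}$ for some $c>0$. The remaining proofs are unchanged. Statements 1) and 2) hold with $G_k$ replaced by the number of completed blocks and $\chi$ by a positive constant.
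\end{remark}

\section{Privacy Analysis of Algorithm 1}
\begin{theorem}\label{th:priv}
Let Assumption~\ref{as:graph} hold and $\sum_k\epsilon_k^2=\infty$.
\begin{enumerate}
\item Algorithm~1 has sensitivity $\{\Delta_k\}$ and satisfies \eqref{eq:amp}. For arbitrary adjacent games it therefore satisfies \eqref{eq:ldp}, and its first $K$ iterations have pure budget $\sum_{k\le K}\epsilon_k$.
\item For all $\delta,r_0,\mu,L,R>0$, there is a finite $\epsilon$ such that Algorithm~1 is $(\epsilon,\delta)$-DP over the infinite horizon for all $r_0$-adjacent games with constants $\mu,L$ and $\|x^*\|\le R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix the messages. They determine the decoded words, and hence the relay words, flags, answers, and query points, without reference to any cost. So $f_j$ affects only the first entry of $v_j^k$, and only through the value of $F_j$ at player $j$'s current query point.

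That entry has magnitude at most $\sqrt{\chi d_j}\,\Delta_k/2\le\Delta_k/2$, which gives the sensitivity. Also $\|v_j^k\|^2\le\chi\sigma\Delta_k^2/4\le\rho^2\Delta_k^2/4$. Multiplying the bounds \eqref{eq:ldp} over $k\le K$ completes the proof of statement 1).

For statement 2), let $\mathcal P$ and $\mathcal P'$ differ in $f_i$. Use \eqref{eq:tail} to choose $q_0$ with $\PP_{\mathcal P}(\Omega(q_0))\ge1-\delta$. By Lemma~\ref{le:sync} and Proposition~\ref{pr:oracle}-1), there is an epoch $q_2$, the same for all games under consideration, from which on all query points lie within $r_0$ of $x^*$ on $\Omega(q_0)$. Let $K$ be the last iteration before epoch $q_2$, and put $\epsilon=\sum_{k\le K}\epsilon_k$.

Fix a finite horizon. Let $W$ be the set of message sequences for which all of player $i$'s query points, from epoch $q_2$ up to the horizon, lie in that ball. Then $\PP_{\mathcal P}(W)\ge1-\delta$. On $W$, the two games produce the same signals after iteration $K$, so the ratio of their densities is at most $e^\epsilon$. Consequently, for every set $O$ within the horizon,
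\[
\PP_{\mathcal P}(O)\le\PP_{\mathcal P}(O\cap W)+\delta\le e^\epsilon\PP_{\mathcal P'}(O)+\delta .
\]
The bound is independent of the horizon and symmetric in the two games.
\end{proof}

The budget in statement 2) is finite, but we do not claim that it can be made small. The next observation, in the spirit of \cite{noz}, explains why $\delta$ must be positive.

\begin{proposition}\label{pr:pure}
Let $r_0>0$ and $\epsilon<\infty$. No algorithm of the form \eqref{eq:msg} is $(\epsilon,0)$-DP for all $r_0$-adjacent games and has decisions that converge a.s.\ to the NE in all games satisfying Assumption~\ref{as:game}.
\end{proposition}
\begin{proof}
It suffices to treat two scalar players, since other coordinates can be given decoupled quadratic costs. Take
\[
F_1=x_1-u(x_2),\qquad F_2=x_2-t-x_1/4,
\]
where $u$ is smooth and $|u'|\le1/4$. These games satisfy Assumption~\ref{as:game}. Let $u_0\equiv0$ and $u_1\equiv1$, and let $\hat u$ equal $0$ on $(-\infty,0]$ and $1$ on $[8,\infty)$. The choices $u_0,\hat u$ are $r_0$-adjacent when $t=-r_0$. The choices $\hat u,u_1$ are $r_0$-adjacent when $t=8+r_0$.

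Over a finite horizon, let $\Pi_u$ be the product of player 1's conditional densities. It does not depend on $t$. The other players' factors are positive and cancel from the DP inequalities, so $\Pi_{u_0}\le e^\epsilon\Pi_{\hat u}\le e^{2\epsilon}\Pi_{u_1}$ almost everywhere.

Hence, also for $t=0$, the law of the entire message sequence under $u_0$ is at most $e^{2\epsilon}$ times its law under $u_1$. Player 2's decision is the same function of the messages in these two games. It must tend a.s.\ to $0$ in the first and to $1/4$ in the second, a contradiction.
\end{proof}

\begin{remark}\label{re:sens}
Theorem 2 of \cite{wb} assumes $\|F_i\|_1\le\bar C$ everywhere, which cannot hold together with strong monotonicity on $\R^D$. Its proof also treats equal noisy messages as implying equal states. If the state difference is retained, the argument gives
\[
\Delta_{k+1}\le(1-c_i\gamma_k)\Delta_k+2\bar C\lambda_k,
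\]
where $\lambda_k$ is the stepsize and $c_i$ is the total weight that player $i$ gives its neighbors. For the power-law schedules used there, the resulting bound has order $\lambda_k/\gamma_k$ rather than $\lambda_k$.
\end{remark}

\section{Optimality Analysis of Algorithm 1}
Fix any game satisfying Assumption~\ref{as:game}. For $\theta\in\R^D$, let $\mathcal P_\theta$ have costs $f_i(x)-\theta_i^Tx_i$. Its NE satisfies $\phi(x^*(\theta))=\theta$. The algorithms below may know the base game, but only player $i$ knows $\theta_i$. Their messages may have any conditional densities with respect to fixed $\sigma$-finite measures, jointly measurable in all arguments.

\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:graph} hold, and consider any algorithm whose conditional densities satisfy the inequality in \eqref{eq:ldp}. For a.e.\ $\theta$, the following statements hold a.s.\ in $\mathcal P_\theta$.
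\begin{enumerate}
\item If $\sum_k\epsilon_k^2<\infty$, then $\err_k$ does not tend to zero.
\item If $\sum_k\epsilon_k^2=\infty$, then $\liminf_k\ln(1/\err_k)/E_k\le1/d_{\max}$.
\item If $\sum_k\epsilon_k^2=\infty$ and the algorithm also satisfies \eqref{eq:msg} and \eqref{eq:amp}, then $\liminf_k\ln(1/\err_k)/E_k\le\chi$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with a consequence of Hoeffding's lemma (cf.\ \cite{cr}). Let $\pi,\pi'$ be densities with the same support, and let $Z=\ln(\pi/\pi')$ take values in an interval of length $a$. Then $1=\EE_\pi e^{-Z}\le\exp(-\EE_\pi Z+a^2/8)$, so $\EE_\pi Z\le a^2/8$. A second application gives
\begin{equation}\label{eq:range}
\EE_\pi e^{sZ}\le e^{s(1+s)a^2/8}\qquad(s>0).
\end{equation}

Fix a nonempty proper set $A$ of players and the parameters of all players outside it. Let $\theta_A$ range over a unit cube $U\subset\R^{d(A)}$. Choose $o\notin A$ and put $\hat\theta^k=(F_j(x_{(o)}^k))_{j\in A}$, using the gradients of the base game. Then $\|\hat\theta^k-\theta_A\|\le L\,\err_k$.

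Write $\PP_\theta$ for the law of the messages. We will construct laws $\QQ_\theta$ and a constant $\kappa$ with two properties:
\begin{enumerate}[label=(\roman*)]
\item The law of $\hat\theta^k$ under $\QQ_\theta$ does not depend on $\theta_A$.
\item For a.e.\ $\theta_A\in U$, the log-likelihood ratio $\Lambda_k$ of $\PP_\theta$ to $\QQ_\theta$ over the first $k$ iterations satisfies $\EE_{\PP_\theta}e^{s\Lambda_k}\le e^{s(1+s)\kappa E_k}$ for all $s>0$.
\end{enumerate}

Part I: The privacy constraint.

Take $A=\{i\}$ with $d_i=d_{\max}$. Let $\underline\pi^k$ be the essential infimum of $\pi_i^k$ over $\theta_i\in U$. By \eqref{eq:ldp}, its integral lies in $[e^{-\epsilon_k},1]$. By \eqref{eq:ldp} and Fubini's theorem, for a.e.\ $\theta_i$ we have $\underline\pi^k\le\pi_i^k\le e^{\epsilon_k}\underline\pi^k$ at almost every history and message.

Define $\QQ_\theta$ by letting player $i$ draw its messages from the normalized $\underline\pi^k$. Property (i) is immediate. The $k$th increment of $\Lambda$ lies, given the past, in an interval of length $\epsilon_k$. Successive conditioning and \eqref{eq:range} give (ii) with $\kappa=1$.

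Part II: The network constraint.

Under \eqref{eq:msg} and \eqref{eq:amp}, take a set $A$ that attains $\sigma$. Define $\QQ_\theta$ by letting the players in $\partial A$ send noise only. Players outside $A$ hear only from each other and from $\partial A$, so (i) holds.

A signal entry $v$ of a player in $\partial A$ contributes $(|y|-|y-v|)/\nu_k$ to $\Lambda_k$. This lies in an interval of length $2|v|/\nu_k$. The contributions of one iteration are independent given the past. By \eqref{eq:amp}, the squares of the lengths sum to at most $\rho^2|\partial A|\epsilon_k^2$. Thus (ii) holds with $\kappa=\rho^2|\partial A|$.

Part III: From likelihood ratios to errors.

For $u,t>0$, split the event $\{L\,\err_k\le t\}$ according to whether $\Lambda_k>u$. Markov's inequality and a change of measure give
\begin{equation}\label{eq:ball}
\begin{aligned}
\int_U\PP_\theta(L\,\err_k\le t)\,d\theta_A
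&\le e^{s(1+s)\kappa E_k-su}+e^u\int_U\QQ_\theta(\|\hat\theta^k-\theta_A\|\le t)\,d\theta_A\\
&\le e^{s(1+s)\kappa E_k-su}+e^u(2t)^{d(A)},
\end{aligned}
\end{equation}
where the last step uses (i).

If $E_k$ is bounded, Fatou's lemma bounds $\int_U\PP_\theta(\err_k\to0)\,d\theta_A$ by the right side of \eqref{eq:ball} with $\sup_kE_k$ in place of $E_k$. Letting $t\to0$ and then $u\to\infty$ shows that this integral is zero.

If $E_k\to\infty$, choose $u=(1+2s)\kappa E_k$ and $t=\exp(-(1+3s)\kappa E_k/d(A))$. The right side of \eqref{eq:ball} becomes
\[
e^{-s^2\kappa E_k}+2^{d(A)}e^{-s\kappa E_k}.
\]
This is summable along any sequence $k_1<k_2<\cdots$ with $E_{k_j}\ge j$. Apply the Borel--Cantelli lemma to the joint law of $\theta_A$ and the messages, and let $s\to0$ through rational values. We obtain $\liminf_k\ln(1/\err_k)/E_k\le\kappa/d(A)$ a.s., for a.e.\ $\theta_A\in U$. The ratio $\kappa/d(A)$ is $1/d_{\max}$ in Part I and $\rho^2/\sigma$ in Part II.

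Finally, cover $\R^{d(A)}$ by countably many cubes and integrate over the remaining parameters.
\end{proof}

Together, Theorems~\ref{th:conv}--\ref{th:lower} show that $\sum_k\epsilon_k^2=\infty$ is necessary and sufficient for exact convergence. If also $\epsilon_k\to0$ and $\phi$ has a locally H\"older Jacobian, then every $\mathcal P_\theta$ is regular. For a.e.\ $\theta$, Algorithm~1 then satisfies
\[
\liminf_{k\to\infty}\frac{\ln(1/\err_k)}{E_k}=\chi\quad\text{a.s.},
\]
and no algorithm under the same constraints does better on a set of $\theta$ of positive measure.

\begin{remark}
The error $\err_k$ includes each player's estimates of the other decisions. Statements 1) and 2) also hold for the error of the decisions alone in sufficiently coupled games. Suppose that some player $i$ with $d_i=d_{\max}$ satisfies $\|\theta_i-\theta_i'\|\le C\|x_{-i}^*(\theta)-x_{-i}^*(\theta')\|$ whenever $\theta_{-i}=\theta_{-i}'$. Given the other players' decisions, the values of $\theta_i$ for which these decisions have error at most $t$ form a set of diameter $O(t)$. Hence \eqref{eq:ball} holds for the law of Part I, with a different constant in its last term.
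\end{remark}

\section{A Numerical Example}
We evaluate the rates in closed form for the schedule highlighted in \cite{wb}: $\lambda_k=1/k$, $\gamma_k=k^{-0.9}$, and $\nu_k$ of order $k^{0.3}$. The rate stated there is $O((k\gamma_k)^{-1/2})=O(k^{-0.05})$, and the sensitivity bound of Remark~\ref{re:sens} has order $k^{-0.1}$.

Take $\nu_k=k^{0.3}$ and $\Delta_k=k^{-0.1}$. Then $E_k\sim\frac58k^{0.2}$, so in every regular game Algorithm~1 gives
\[
\err_k\le\exp\big(-(5\chi/8-o(1))k^{0.2}\big)\quad\text{a.s.}
\]
For $20$ scalar players on the complete graph, $\sigma=1$ and $\chi=1$. On the directed cycle, $\sigma=19$ and $\chi=\min\{1,\rho^2/19\}$. The cycle thus matches the exponent of the complete graph exactly when $\rho\ge\sqrt{19}$.

\section{Conclusions}
We have shown that exact NE seeking under per-iteration privacy budgets is possible precisely when their squares are not summable. For smooth games and vanishing budgets, we have found the optimal exponent on every strongly connected digraph. The results are asymptotic: the codes are long, their decoders are exhaustive, and we make no claim about performance over short horizons. For games that are only Lipschitz, a polylogarithmic gap in the exponent remains.

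\end{document}
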